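# Recursive Preferences with Estimated Dynamics: Sharp Bounds on Stability and Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren and Stachurski (2018) showed that dynamic programs with Epstein–Zin, risk-sensitive and smooth ambiguity preferences are well posed when the transition law is known. We determine how far this conclusion extends to laws that are misspecified or estimated. Let consumption lie in $[1,K]$ with $K\ge2$, and let the discount factor be $\beta\in[1/2,1)$. Fix the inverse elasticity of substitution $\rho$, risk aversion $\gamma\neq1$ and ambiguity aversion $\eta$, where $\eta=\gamma$ or $\eta>\gamma>1$, and suppose that the prior over models is known. The best Lipschitz constant of log lifetime value, with respect to Hellinger distance between transition laws, has order $(K^\alpha/(1-\beta))^{1/2}$ for an explicit exponent $\alpha(\rho,\gamma,\eta)$. For finite problems and small $\varepsilon$, the minimax number of simulations per state-action pair needed to learn the value function or a policy to relative accuracy $\varepsilon$ has order $K^\alpha/((1-\beta)\varepsilon^2)$, up to a logarithm. The implied constants depend only on $(\rho,\gamma,\eta)$.

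## 1. Introduction

Recursive preferences are useful in macroeconomics and finance because they make agents sensitive to rare and persistent risks (Epstein and Zin, 1989; Bansal and Yaron, 2004; Ju and Miao, 2012). These are also the risks about which data say least. Chen, Dou and Kogan (2024) study the resulting fragility of asset pricing models.

For a known transition law, the optimization theory is well developed. Ren and Stachurski (2018) rescale lifetime value so that the Bellman aggregator becomes convex or concave, and then apply a theorem of Du (1990). They obtain a unique solution of the Bellman equation and an optimal policy that can be read from it. Related and later results include Bloise and Vailakis (2018), Stachurski and Zhang (2026) and Peng, Stachurski and Yang (2026).

In applications the law is estimated, so one would like to strengthen these results in two ways. A nearly correct law should give a nearly correct value function, and a moderate sample should give a nearly optimal policy. This paper finds the limits of both improvements.

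Both limits are governed by the number

$$
\Lambda:=\sqrt{\frac{K^\alpha}{1-\beta}},\qquad
\alpha:=\begin{cases}
|1-\gamma| & \text{if }(1-\rho)(1-\gamma)\ge0,\\[6pt]
\dfrac{|1-\eta|}{|\eta-\rho|}\,\max\{|\gamma-\rho|,\ 2|1-\rho|\} & \text{if }(1-\rho)(1-\gamma)<0.
\end{cases}
\tag{1}
$$

Under the parameter restrictions in assumption 2.1, a Hellinger error $h$ in the transition law changes log value by at most a constant times $\Lambda h$. Examples with three states attain this order. For finite problems and small $\varepsilon$, every learning procedure needs order $\Lambda^2/\varepsilon^2$ observations per state-action pair in the worst case. Solving the empirical Bellman equation achieves this rate up to a logarithm.

A contraction argument does not give these rates. It divides a one-step error of order $K^{|1-\gamma|/2}h$ by a contraction gap of order $(1-\beta)K^{-|1-\rho|}$. We instead construct a concave distortion of the value scale, close to the identity, that turns a solution for one law into an upper solution for another. Jensen's inequality for the distortion absorbs the variance of the error. When $\rho$ and $\gamma$ lie on opposite sides of one, the construction uses value-concavity and a strict lower solution, the two properties isolated by Ren and Stachurski.

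The closest statistical results concern special cases. For additive preferences, the minimax rate is due to Azar, Munos and Kappen (2013). Agarwal, Kakade and Yang (2020), Li, Wei, Chi and Chen (2024) and Zurek and Chen (2025) extended the range of accuracies for policy learning. We borrow the leave-one-out device of Agarwal, Kakade and Yang, and our lower bound uses the testing scheme customary in this literature.

For risk-sensitive preferences, Mortensen and Talebi (2025) proved that exponential dependence on the horizon is unavoidable. Bahrami, Mortensen and Talebi (2026) matched the exponential factor and left the remaining gap open. Our result closes it up to a logarithm in the regime of corollary 3.1. Mortensen and Talebi (2026) treat other optimized certainty equivalents. We know of no earlier minimax rate for Epstein–Zin preferences with $\rho\notin\{1,\gamma\}$, or for smooth ambiguity.

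Section 2 states the general results and section 3 specializes them. The proofs are in the appendix.

## 2. General Results

Let the state space $\mathsf X$ and the action space be separable metric spaces. Let $\Gamma(x)$ be the set of feasible actions at $x$, and assume that the set $\Sigma$ of feasible Borel policies is nonempty. All primitives are Borel measurable, and $\|\cdot\|$ is the supremum norm.

Action $a$ in state $x$ yields consumption $F(x,a)$. A *transition law* is a finite family $P=(P_j)_{j\in\Theta}$ of stochastic kernels $P_j(x,a,\cdot)$. The agent gives model $j$ the prior probability $\mu_j(x)$. Writing $P_jv$ for the integral of $v$ against $P_j(x,a,\cdot)$, the state-action aggregator is

$$
H_P(x,a,v)=\left\{(1-\beta)F(x,a)^{1-\rho}+\beta(\mathcal R_Pv)^{1-\rho}\right\}^{\frac1{1-\rho}},
$$

where

$$
\mathcal R_Pv=\Big\{\sum_j\mu_j(x)\,(P_jv^{1-\gamma})^{\frac{1-\eta}{1-\gamma}}\Big\}^{\frac1{1-\eta}}.
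$$

For $\rho=1$ we set $H_P=F^{1-\beta}(\mathcal R_Pv)^\beta$. Epstein–Zin preferences are the case $\eta=\gamma$ with a single model.

**Assumption 2.1.** The following restrictions are in force throughout.

(a) $1\le F\le K$, where $K\ge2$, and $1/2\le\beta<1$.

(b) $\rho>0$ and $0<\gamma\neq1$.

(c) Either $\eta=\gamma$ or $\eta>\gamma>1$.

Parts (b) and (c) include every choice of $(\rho,\gamma,\eta)$ in the Epstein–Zin and ambiguity applications of Ren and Stachurski (2018). We do not treat their narrow framing or unbounded reward models. The letters $c$ and $C$ denote positive constants that depend only on $(\rho,\gamma,\eta)$ and may change between occurrences.

Each $\sigma\in\Sigma$ has a unique lifetime value $v_\sigma^P\colon\mathsf X\to[1,K]$ solving $v(x)=H_P(x,\sigma(x),v)$; see lemma 4.1. Put $v_P^*=\sup_\sigma v^P_\sigma$. We call $\sigma$ *$\varepsilon$-optimal* for $P$ if $v_\sigma^P\ge e^{-\varepsilon}v_P^*$. Since utility is homogeneous in consumption, $\varepsilon$ bounds the welfare loss in log consumption units.

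### 2.1. Stability

For two transition laws, let

$$
h(P,Q):=\sup_{j,x,a}\left\{\int\left(\sqrt{dP_j(x,a,\cdot)}-\sqrt{dQ_j(x,a,\cdot)}\right)^2\right\}^{1/2}.
$$

**Theorem 2.1.** *Let assumption 2.1 hold.*

*(a) For all $P$, $Q$ and $\sigma\in\Sigma$,*
$$\|\ln v_\sigma^P-\ln v_\sigma^Q\|\le C\Lambda\,h(P,Q).$$
*Hence the same bound holds for $\|\ln v_P^*-\ln v_Q^*\|$, and any optimal policy for $Q$ is $2C\Lambda h(P,Q)$-optimal for $P$.*

*(b) For every $K$, $\beta$ and $\varepsilon\in(0,c]$, there is a problem with three states and one action, and there are laws $P$ and $Q$, such that*
$$h(P,Q)\le C\varepsilon/\Lambda\quad\text{and}\quad\|\ln v_P^*-\ln v_Q^*\|\ge\varepsilon.$$
*Two models suffice, and one suffices if $\eta=\gamma$.*

### 2.2. Learning

Now suppose that there are $S$ states and $A$ actions at each state, and that everything except $P$ is known. A *query* at $(x,a)$ returns one independent draw from each $P_j(x,a,\cdot)$. A procedure may randomize, choose queries adaptively and decide when to stop.

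A procedure *learns the value* if it returns $\hat v$ with $\|\ln\hat v-\ln v_P^*\|\le\varepsilon$. It *learns a policy* if it returns an $\varepsilon$-optimal element of $\Sigma$. In each case we require success with probability at least $1-\delta$ on every problem.

**Theorem 2.2.** *Let assumption 2.1 hold, with $S\ge4$, $A\ge2$ and $0<\delta\le1/4$. If $\eta\ne\gamma$, let $|\Theta|\ge2$.*

*(a) If $0<\varepsilon\le c$, then any procedure that learns the value, or learns a policy, makes at least*
$$c\,SA\,\frac{K^\alpha}{(1-\beta)\varepsilon^2}\,\ln\frac1\delta$$
*queries in expectation on some problem.*

*(b) Let $0<\varepsilon\le1$, and let $\hat P$ be the empirical law from $n$ queries at each pair. Returning $v^*_{\hat P}$ learns the value if*
$$n\ge C\,\frac{K^\alpha}{(1-\beta)\varepsilon^2}\,\ln\frac{SA|\Theta|}{\delta}.$$
*Returning any optimal policy for $\hat P$ learns a policy if*
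$$n\ge C\,\frac{K^\alpha}{(1-\beta)\varepsilon^2}\,\ln\frac{SA|\Theta|\,K^{|1-\rho|}\ln K}{(1-\beta)\,\varepsilon\,\delta}.$$

## 3. Applications

### 3.1. Epstein–Zin Preferences

Let $\eta=\gamma$ and $\rho\neq1$, and put $\theta=(1-\gamma)/(1-\rho)$. Then (1) becomes

$$
\alpha=\frac{2|1-\gamma|}{1-\theta}\quad\text{if }-1<\theta<0,\qquad\quad\alpha=|1-\gamma|\quad\text{otherwise}.
$$

The exponent $|1-\gamma|$ already arises for a single certainty equivalent. Indeed, over lotteries $Y$ on $[1,K]$, the largest squared coefficient of variation of $Y^{1-\gamma}$ has order $K^{|1-\gamma|}$. Thus the recursion adds a power of $K$ to the static difficulty exactly when $-1<\theta<0$.

In the case $\rho<1<\gamma$, this means $\rho+\gamma<2$. The parameters $(\rho,\gamma)=(2/3,10)$ of Bansal and Yaron (2004) lie outside this region and give $\alpha=9$.

When $\rho=\gamma$, preferences are additively separable. Fixing $K$ and undoing the normalization of rewards by $1-\beta$, we recover the familiar rate $(1-\beta)^{-3}\varepsilon^{-2}$ for additive error $\varepsilon$.

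### 3.2. Risk-Sensitive Preferences

Consider rewards $r\in[0,1]$, a parameter $\vartheta\neq0$ and the Bellman equation

$$
w(x)=\max_a\left\{r(x,a)-\frac\beta\vartheta\ln\int e^{-\vartheta w(x')}P(x,a,dx')\right\}.
$$

For $\vartheta>0$, the function $v=e^{\vartheta w}$ solves our problem with $\rho=1$, $\gamma=\eta=2$ and $F=e^{\vartheta r/(1-\beta)}$. For $\vartheta<0$, take $v=e^{2|\vartheta|w}$, $\rho=1$, $\gamma=\eta=1/2$ and $F=e^{2|\vartheta|r/(1-\beta)}$. In both cases $K^\alpha=e^{|\vartheta|/(1-\beta)}$. Theorem 2.2 therefore gives the following, with absolute constants.

**Corollary 3.1.** *Let $\beta\in[1/2,1)$, $|\vartheta|\ge(1-\beta)\ln2$ and $0<\varepsilon\le c/|\vartheta|$, with $S$, $A$ and $\delta$ as in theorem 2.2. Put*
$$N:=\frac{SA\,e^{|\vartheta|/(1-\beta)}}{(1-\beta)\,\vartheta^2\varepsilon^2}.$$
*Learning either the value or a policy to additive accuracy $\varepsilon$ requires at least $cN\ln(1/\delta)$ expected queries in the worst case. The value can be learned with $CN\ln(SA/\delta)$ queries, and a policy with $CN\ln\big(SA/((1-\beta)^2\varepsilon\delta)\big)$ queries.*

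### 3.3. Ambiguity

In the range $\rho\le1<\gamma<\eta$ studied by Ren and Stachurski,

$$
\alpha=\frac{\eta-1}{\eta-\rho}\,\max\{\gamma-\rho,\ 2(1-\rho)\}.
$$

If $\rho<1$, the exponent is strictly increasing in ambiguity aversion, even though the prior is known. It stays below $\max\{\gamma-\rho,2(1-\rho)\}$ however large $\eta$ is. If $\rho\ge1$, formula (1) shows that ambiguity aversion leaves the exponent unchanged.

The calibration $(\rho,\gamma,\eta)=(0.66,2,8.86)$ of Ju and Miao (2012) gives $\alpha\approx1.28$. An Epstein–Zin agent with the same $\rho$ and with $\gamma=8.86$ has $\alpha=7.86$.

## 4. Appendix

### 4.1. A Change of Scale

Put

$$
b=1-\beta,\qquad p=\frac{1-\rho}{1-\gamma},\qquad \xi=\frac{1-\eta}{1-\gamma}\ge1,\qquad U=K^{|1-\gamma|}.
$$

Set $u=v^{1-\gamma}$ if $\gamma<1$ and $u=(v/K)^{1-\gamma}$ if $\gamma>1$. Transform $F$ into $f$ in the same way. This maps $[1,K]$ onto $[1,U]$ and multiplies logarithmic distances by $|1-\gamma|$. The aggregator becomes

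$$
G_P(x,a,u)=\psi_{f(x,a)}\big(M_x[P_ju]\big),
$$

where

$$
\psi_f(t)=(bf^p+\beta t^p)^{1/p},\qquad M_x[t_j]=\Big(\sum_j\mu_j(x)t_j^\xi\Big)^{1/\xi},
$$

and $\psi_f(t)=f^bt^\beta$ if $p=0$. With $y=\psi_f(t)$, we have

$$
\psi_f'(t)=\beta(y/t)^{1-p},\qquad y-t\psi_f'(t)=by(f/y)^p.\tag{2}
$$

If $p<0$, write $q=-p$ and $m=U^{q/(q+\xi)}$. If $p\ge0$, put $m=1$. Let $V=\max\{U,m^{1+\xi}\}$. Substitution in (1) gives

$$
K^\alpha=Vm^{\xi-1}=\max\{Um^{\xi-1},\,m^{2\xi}\}.\tag{3}
$$

We use the intervals $I=[1/2,U]$ and $J=[1/2,2U]$. Let $T^P_\sigma u(x)=G_P(x,\sigma(x),u)$. In a finite problem, let $T^Pu(x)$ be the maximum over $a$ of $G_P(x,a,u)$ if $\gamma<1$, and the minimum if $\gamma>1$. Write $u^P_\sigma$ and $u^*_P$ for the transforms of $v_\sigma^P$ and $v_P^*$.

The next lemma is a standard Thompson metric argument; compare Marinacci and Montrucchio (2010).

**Lemma 4.1.** *Let $T$ be $T_\sigma^P$ or, in a finite problem, $T^P$. On the Borel functions from $\mathsf X$ to $J$, the map $T$ is an isotone contraction for the metric $\|\ln u-\ln u'\|$. Its fixed point $\bar u$ takes values in $[1,U]$. If $Tu\le u$ then $\bar u\le u$, and if $Tu\ge u$ then $\bar u\ge u$. In a finite problem, the fixed point of $T^P$ is $u_P^*$ and an optimal policy exists.*

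*Proof.* All the operations involved are means, so $T$ preserves the ranges $J$ and $[1,U]$. Integration, $M_x$, maxima and minima are isotone and positively homogeneous, hence nonexpansive in this complete metric. By (2), the elasticity of $\psi_f$ on $J$ lies in $(0,\,1-b(2U)^{-|p|}]$. Thus $T$ is a contraction, and the comparison claims follow by iteration.

A policy that is greedy at the fixed point of $T^P$ has that fixed point as its value. By comparison, no policy does better. ∎

### 4.2. Construction of the Distortion

Define $g_0$ and $k$ on $J$ as follows.

| Case | $g_0(t)$ | $k(t)$ |
|---|---|---|
| $p>1$ | $t+1$ | $1+tU^{-p}$ |
| $0\le p\le1$ | $t$ | $1+tU^{-p}$ |
| $p<0$ | $t-2^{-\xi-1}t^{1-\xi}$ | $t^{1-\xi}+tm^{-\xi}$ |

In every case,

$$
k(t)\ge\max\{m^{1-\xi},\ tU^{-|p|}\}.\tag{4}
$$

For $p<0$, this follows from $m^\xi\le U^q$ and by considering $t\le m$ and $t\ge m$ separately.

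**Lemma 4.2.** *There are constants $c_1\in(0,1/8]$ and $c_2\in(0,1]$ such that the functions*
$$g(t)=g_0(t)-c_1t^2/V,\qquad g_+(t)=g(t)+c_2b\,k(t)$$
*satisfy $\psi_f'(t)\,g_+(t)\le g(\psi_f(t))$ for all $f\in[1,U]$ and $t\in J$.*

*Proof.* Write $y=\psi_f(t)$ and $\psi'=\psi_f'(t)$, and put

$$E=y-t\psi'=by(f/y)^p>0,\qquad L=g_0(y)-\psi'g_0(t).$$

Since $y^2-t^2\psi'=y(y-t)+tE$,

$$
g(y)-\psi'g_+(t)=L-\frac{c_1}{V}\big[y(y-t)+tE\big]-c_2b\,\psi'k(t).
$$

As $t\le2V$, it suffices to prove

$$
E\le CL,\qquad b\,\psi'k(t)\le CL,\qquad y(y-t)\le CVL.\tag{5}
$$

**Case I: $p\ge0$.** If $p\le1$, then $L=E\ge by^{1-p}\ge b\psi'/2$, because $f\ge1$ and $t\ge1/2$. If $p>1$, then $y\ge\beta^{1/p}t$ gives $\psi'\le\beta^{1/p}\le1-b/p$, so $L\ge E+b/p$. In both subcases $E\le L$ and $b\psi'\le CL$. Also,

$$b\psi'tU^{-p}\le byU^{-p}\le2^pE.$$

This proves the first two bounds in (5).

For the third, suppose $p>0$. Then $(t/y)^p\ge\beta(t/y)^p=1-E/y$, so $y-t\le\max\{1,1/p\}E$. The bound follows since $y\le2U$. If $p=0$, then

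$$y-t\le y\ln(y/t)=(b/\beta)\,y\ln(f/y)\le2bU,$$

so $y(y-t)\le2UE$.

**Case II: $p<0$.** The map $\Psi(z)=\psi_f(z^{1/\xi})^\xi$ is a power mean of negative order of $f^\xi$ and $z$. It is therefore concave. This is the value-concavity used by Ren and Stachurski. The point $z_0=2^{-\xi}$ is a strict lower solution, since $f\ge1$ gives

$$
\Psi(z_0)\ge z_0\big(1-b(1-2^{-q})\big)^{-\xi/q}\ge z_0+cb.
$$

By concavity, $\Psi(z)-z_0-\Psi'(z)(z-z_0)\ge cb$. Take $z=t^\xi$, use $\Psi'(z)=(y/t)^{\xi-1}\psi'$ and divide by $y^{\xi-1}$. This yields

$$
(y-z_0y^{1-\xi})-\psi'\cdot(t-z_0t^{1-\xi})\ge cb\,y^{1-\xi}.
$$

The number $L$ is the average of the left side and $E$. Since $E\ge by(y/U)^q$ and $(m/U)^q=m^{-\xi}$, we obtain

$$
CL\ \ge\ E+by^{1-\xi}\ \ge\ by\,m^{-\xi}\big[(y/m)^q+(y/m)^{-\xi}\big].\tag{6}
$$

In particular, $E\le CL$.

The bracket in (6) is at least one, so $b\psi'tm^{-\xi}\le bym^{-\xi}\le CL$. Next, $t\ge\beta^{1/q}y\ge2^{-1/q}y$, so

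$$b\psi't^{1-\xi}\le byt^{-\xi}\le Cby^{1-\xi}\le CL.$$

This proves the second bound in (5).

For the third we may assume $t<y$, in which case $y\le f\le U$. From $t\ge\beta^{1/q}y$ we get $y(y-t)\le Cby^2$. If $q\le1$, then $by^2\le Uby(y/U)^q\le UE$. If $q>1$, the bracket in (6) is at least $y/m$, so $by^2\le Cm^{1+\xi}L$. Either way, $by^2\le CVL$. ∎

**Lemma 4.3.** *There are constants $c_0,\varepsilon_0\in(0,1]$ with the following property. For $0<\varepsilon\le\varepsilon_0$, put*
$$d=c_0\varepsilon/V,\qquad s=c_0\varepsilon b\,m^{1-\xi},\qquad\zeta=c_0\varepsilon b\,U^{-|p|}.$$
*Then there is a smooth map $\phi\colon I\to J$ such that*

*(a) $t\le\phi(t)\le e^{C\varepsilon}t\le2t$ and $1\le\phi'\le2$;*

*(b) $\phi''\le-2d$;*

*(c) for all $x$, all $f\in[1,U]$ and all $(t_j)\in I^\Theta$,*
$$\psi_f\Big(M_x\big[e^\zeta(\phi(t_j)+s)\big]\Big)\le\phi\Big(\psi_f\big(M_x[t_j]\big)\Big).$$

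*Proof.* On $J$ we have $0<g\le g_+\le Ct$, $0\le g'\le C$ and $g''\le-2c_1/V$. For $t\in I$, let $\phi_\tau(t)$ and $\phi_\tau^+(t)$ be the solutions at time $\tau$ of $\dot y=g(y)$ and $\dot y=g_+(y)$, started at $t$. If $\varepsilon_0$ is small, both stay in $[t,e^{C\tau}t]\subset[t,2t]$ for $\tau\le\varepsilon_0$.

Set $\phi=\phi_\varepsilon$ and $\phi^+=\phi^+_\varepsilon$. Differentiating with respect to the initial point gives

$$
\phi_\tau'=\exp\int_0^\tau g'(\phi_r)\,dr,\qquad\phi_\tau''=\phi_\tau'\int_0^\tau g''(\phi_r)\,\phi_r'\,dr.\tag{7}
$$

Parts (a) and (b) follow for small $\varepsilon_0$ and $c_0\le c_1$. Part (c) follows by combining three inequalities.

First, $\phi^+_\tau\ge\phi_\tau$ and $g$ is increasing, so (4) gives

$$\phi^+(t)-\phi(t)\ge c_2b\varepsilon\max\{m^{1-\xi},\,tU^{-|p|}\}.$$

If $c_0\le c_2/6$, the right side is at least $2s+4\zeta t$. Hence $e^\zeta(\phi(t)+s)\le\phi^+(t)$.

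Second, in the coordinate $z=t^\xi$, the flow $\phi_\tau^+$ is generated by the vector field $\xi t^{\xi-1}g_+(t)$. This field is the sum of an affine function of $z$, a nonnegative multiple of $z^{1-1/\xi}$ and a negative multiple of $z^{1+1/\xi}$. It is concave, so the calculation in (7) shows that $z\mapsto\phi^+(z^{1/\xi})^\xi$ is concave. By Jensen's inequality, $M_x[\phi^+(t_j)]\le\phi^+(M_x[t_j])$.

Third, by lemma 4.2, the path $y(\tau)=\psi_f(\phi_\tau^+(t))$ satisfies $\dot y\le g(y)$, and it starts at $\psi_f(t)\in I$. The comparison principle for scalar differential equations gives $\psi_f(\phi^+(t))\le\phi(\psi_f(t))$. ∎

### 4.3. Proofs of the Upper Bounds

Fix $\varepsilon\le\varepsilon_0$, take $\phi$ from lemma 4.3, and put

$$h_0=\frac{c_0\varepsilon}{3\Lambda}.$$

By (3), $h_0^2=sd/9$. Given $P$ and $Q$, call a bounded function $w$ *accurate at $(x,a)$* if, at that pair,

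$$
|Q_jw-P_jw|\le2h_0\operatorname{sd}_{P_j}(w)+h_0^2\,(\sup w-\inf w)\quad\text{for all }j,\tag{8}
$$

where $\operatorname{sd}$ denotes standard deviation.

**Lemma 4.4.** *Let $u,w\colon\mathsf X\to I$ be Borel, with $\|\ln u-\ln w\|\le\zeta/4$. If $w$ and $\phi(w)$ are accurate at $(x,a)$, then*

$$G_Q(x,a,\phi(u))\le\phi(G_P(x,a,u)),\tag{9}$$

$$G_P(x,a,\phi(u))\le\phi(G_Q(x,a,u)).\tag{10}$$

*Proof.* Fix $j$ and let $\varsigma=\operatorname{sd}_{P_j}(w)$. By lemma 4.3(b),

$$P_j\phi(w)\le\phi(P_jw)-d\varsigma^2.$$

Since $\phi$ is 2-Lipschitz, (8) bounds both $|Q_j\phi(w)-P_j\phi(w)|$ and $|\phi(Q_jw)-\phi(P_jw)|$ by $4h_0\varsigma+2h_0^2U$. As $d\le1/U$,

$$4h_0\varsigma+2h_0^2U-d\varsigma^2\le6h_0^2/d\le s.$$

Therefore $Q_j\phi(w)\le\phi(P_jw)+s$ and $P_j\phi(w)\le\phi(Q_jw)+s$.

By lemma 4.3(a), the elasticity of $\phi$ lies in $[1/2,2]$. Replacing $w$ by $u$ thus changes each side of these inequalities by a factor of at most $e^{\zeta/2}$. Hence

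$$Q_j\phi(u)\le e^\zeta(\phi(P_ju)+s),$$

and the same holds with $P$ and $Q$ exchanged. Now apply lemma 4.3(c). ∎

*Proof of theorem 2.1(a).* For probability densities $\pi,\pi'$ and a bounded function $w$ with $\pi$-mean $\bar w$,

$$
\int w(\pi'-\pi)=2\int(w-\bar w)\sqrt\pi\,(\sqrt{\pi'}-\sqrt\pi)+\int(w-\bar w)(\sqrt{\pi'}-\sqrt\pi)^2.
$$

By this standard identity and the Cauchy–Schwarz inequality, every bounded Borel function is accurate when $h(P,Q)\le h_0$.

Suppose first that $0<h(P,Q)\le c_0\varepsilon_0/(3\Lambda)$, and choose $\varepsilon$ so that $h_0=h(P,Q)$. With $u=u_\sigma^P$, inequality (9) gives $T_\sigma^Q\phi(u)\le\phi(u)$. By lemma 4.1,

$$u_\sigma^Q\le\phi(u)\le e^{C\varepsilon}u_\sigma^P.$$

Exchanging $P$ and $Q$ proves the bound in this case.

In general, let $P^\tau=(1-\tau)P+\tau Q$. For $\tau\le1/2$ the corresponding densities satisfy $\pi_\tau\ge\tau(\pi_0+\pi_1)$. Hence, for $\tau,\tau'\le1/2$,

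$$
|\sqrt{\pi_\tau}-\sqrt{\pi_{\tau'}}|\le|\sqrt\tau-\sqrt{\tau'}|\,\frac{|\pi_1-\pi_0|}{\sqrt{\pi_0+\pi_1}}\le\sqrt2\,|\sqrt\tau-\sqrt{\tau'}|\,|\sqrt{\pi_1}-\sqrt{\pi_0}|.
$$

A symmetric bound holds on $[1/2,1]$. So $P$ and $Q$ can be joined by finitely many arbitrarily short steps of total $h$-length at most $2h(P,Q)$. Summing the local bounds completes the proof. ∎

*Proof of theorem 2.2(b).* It suffices to obtain logarithmic error $C\varepsilon$ in the $u$ scale for $\varepsilon\le\varepsilon_0$, and then rescale $\varepsilon$. Take $Q=\hat P$. By Bernstein's inequality, a function that is independent of the draws at $(x,a)$ fails to be accurate there with probability at most

$$2|\Theta|\exp(-nh_0^2).\tag{11}$$

Note that $\phi^{-1}$ maps $[1,U]$ into $I$, since $\phi(1/2)\le1$ and $\phi(U)\ge U$.

*The value.* Let $z=\phi^{-1}(u_P^*)$. The functions $z$, $u_P^*$ and $\phi(u_P^*)$ are deterministic. By (11) and a union bound, under the first condition on $n$ they are accurate at all pairs with probability at least $1-\delta/2$.

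On this event, (9) gives $T^Q\phi(u_P^*)\le\phi(u_P^*)$, so $u_Q^*\le\phi(u_P^*)$. Inequality (10) gives $\phi(z)=T^P\phi(z)\le\phi(T^Qz)$. Thus $z\le T^Qz$, and so $z\le u_Q^*$. Together these imply

$$\|\ln u_P^*-\ln u_Q^*\|\le C\varepsilon.\tag{12}$$

*The policy.* Fix $(x,a)$. For $t\in[1,U]$, modify $T^Q$ by replacing the single entry $G_Q(x,a,\cdot)$ with the constant $t$. The modified operator is a contraction with some modulus $\lambda<1$, as in lemma 4.1. Its fixed point $u^t$ takes values in $[1,U]$ and is independent of the draws at $(x,a)$.

The distance $\Delta=\|\ln u^t-\ln u^{t'}\|$ satisfies $\Delta\le\max\{\lambda\Delta,|\ln(t/t')|\}$, so $\Delta\le|\ln(t/t')|$. Moreover, $u^t=u_Q^*$ when $t=G_Q(x,a,u_Q^*)$.

Choose a deterministic grid in $[1,U]$ with logarithmic mesh $\zeta/8$. It needs at most $CK^{|1-\rho|}(\ln K)/(b\varepsilon)$ points. Apply (11) to $\phi^{-1}(u^t)$, $u^t$ and $\phi(u^t)$, for every grid point and the corresponding pair. Under the second condition on $n$, all these functions are accurate with probability at least $1-\delta/2$. Since $\phi^{-1}$ has elasticity at most two, lemma 4.4 then gives (9) and (10) at all pairs, both for $u=u_Q^*$ and for $u=\hat z:=\phi^{-1}(u_Q^*)$.

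Let $\sigma$ be any optimal policy for $Q$, so that $T_\sigma^Qu_Q^*=u_Q^*$. By (10), $T_\sigma^P\phi(u_Q^*)\le\phi(u_Q^*)$. By (9), $\phi(\hat z)=T_\sigma^Q\phi(\hat z)\le\phi(T_\sigma^P\hat z)$. Lemma 4.1 now yields

$$\phi^{-1}(u_Q^*)\le u_\sigma^P\le\phi(u_Q^*).$$

With (12), this gives $\|\ln u_\sigma^P-\ln u_P^*\|\le C\varepsilon$. ∎

### 4.4. Proofs of the Lower Bounds

We prescribe the value at one state and solve for the transition probability that produces it. Below, $\mathrm{KL}$ is Kullback–Leibler divergence.

**Lemma 4.5.** *There is an interval $Y=[y_0,e^cy_0]\subset[1,U]$, a problem with states $x_0,x_1,x_2$, one action and $\Theta=\{1,2\}$, and a family of laws $(P^y)_{y\in Y}$, such that*

*(a) the transformed value of $x_0$ under $P^y$ is $y$;*

*(b) all transitions other than $P_1^y(x_0,\cdot)$ are deterministic and independent of $y$;*

*(c) for all $y,y'\in Y$,*
$$\mathrm{KL}\big(P_1^y(x_0,\cdot),P_1^{y'}(x_0,\cdot)\big)\le C\Lambda^{-2}(\ln y-\ln y')^2.$$

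*Proof.* State $x_2$ is absorbing with $f=1$, so its value is $1$. At $x_0$, model 2 has prior weight $\omega$ and moves to $x_2$. Model 1 moves to $x_1$ with probability $\pi(y)\in(0,1/2]$ and otherwise stays at $x_0$.

The divergence between Bernoulli laws with parameters $\pi$ and $\tilde\pi\le1/2$ is at most $2(\pi-\tilde\pi)^2/\tilde\pi$. So (c) holds if

$$
\mathcal I:=\frac{\max_Y\,(y\pi'(y))^2}{\min_Y\pi(y)}\le\frac{Cb}{K^\alpha}.\tag{13}
$$

In each example below, (a) follows from the construction and the uniqueness in lemma 4.1. Put $b'=b/\beta$, so that $b\le b'\le\min\{2b,1\}$.

**Example 1: a rare extreme state.** Let $\omega=0$ and $f(x_0)=1$, and let $x_1$ be absorbing with $f=U$. The value of $x_0$ is $y$ when

$$
\pi(y)=\frac{\Delta(y)}{U-y},\qquad\Delta(y):=\psi_1^{-1}(y)-y=y\big(1+b'(1-y^{-p})\big)^{1/p}-y.
$$

For $p=0$, read $\Delta(y)=y^{1+b'}-y$.

For $y$ near $1$, the function $\Delta(y)/b'$ extends smoothly to $b'\in[0,1]$. At $y=1$ it vanishes and has derivative one. By compactness there is a constant $\nu>0$ with $b'/2\le\Delta'\le2b'$ on $[1,1+2\nu]$. We also require $16\nu\le2^{|1-\gamma|}-1$.

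On $Y=[1+\nu,1+2\nu]$ we then have $U-y\ge cU$, $cb/U\le\pi\le1/2$ and $|\pi'|\le Cb/U$. Hence $\mathcal I\le Cb/U$. By (3), this proves (13) when $p\ge0$, and also when $U$ is below any given constant.

**Preparation for the remaining cases.** Assume now that $p<0$ and that $U$ exceeds a large constant. Then $D:=m^\xi$ and $U/m$ are large. Take $Y=[m,2m]$ and $f(x_0)=U$, and define

$$
\chi(y):=\frac{\psi_U^{-1}(y)}{y}=\Big(1+b'\big(1-(y/U)^q\big)\Big)^{-1/q}.
$$

On $Y$ we have $(y/U)^q\le2^q/D\le1/2$. Hence, for a constant $c_3\in(0,1/4]$,

$$
\chi\ge2^{-1/q},\qquad c_3b\le1-\chi\le Cb,\qquad0\le y\chi'/\chi\le Cb/D.
$$

The equation for the value $y$ at $x_0$ requires the expected next value under model 1 to equal $yR(y)$, where

$$
R(y)^\xi=\frac{\chi(y)^\xi-\omega y^{-\xi}}{1-\omega}.
$$

For either choice $R_0\in\{1+b/D,\ 1-c_3b\}$, we arrange $R(m)=R_0$ by setting

$$\omega=\frac{R_0^\xi-\chi(m)^\xi}{R_0^\xi-1/D}.$$

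For large $D$, this number lies in $[0,1)$ and is at most $Cb$. It does not depend on $y$. Since

$$
\frac{yR'}{R}=\frac{\chi^\xi\,(y\chi'/\chi)+\omega y^{-\xi}}{\chi^\xi-\omega y^{-\xi}},
$$

we obtain, on $Y$,

$$
0\le yR'(y)\le Cb/D,\qquad0\le R(y)-R_0\le Cb/D.\tag{14}
$$

**Example 2: a rare extreme state with persistent errors.** Take $R_0=1+b/D$, and let $x_1$ be absorbing with $f=U$. Then

$$\pi(y)=\frac{y\,(R(y)-1)}{U-y}.$$

By (14), $\pi$ lies between two constant multiples of $bm/(DU)$, and $|y\pi'|\le Cbm/(DU)$. In particular $\pi\le1/2$, and

$$\mathcal I\le\frac{Cb}{Um^{\xi-1}}.$$

**Example 3: recurrent moderate shocks.** Take $R_0=1-c_3b$ and $f(x_1)=U$. At $x_1$, model 1 has prior weight $\kappa=(2^{-1/q}/4)^\xi$ and moves to $x_0$, while model 2 moves to $x_2$. If $x_0$ has value $y$, then $x_1$ has value

$$y_1=\psi_U\big((1-\kappa+\kappa y^\xi)^{1/\xi}\big).$$

For large $D$ we have $\kappa y^\xi\ge1$. Since $\psi_U(t)\le2^{1/q}t$, the ratio $r(y):=y_1/y$ is at most $1/2$. By (2), the elasticity of $y_1$ with respect to $y$ is

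$$\big(1-b(y_1/U)^q\big)\,\frac{\kappa y^\xi}{1-\kappa+\kappa y^\xi}\in[1-C/D,\,1].$$

Hence $|yr'(y)|\le C/D$. The required probability is

$$\pi(y)=\frac{1-R(y)}{1-r(y)}.$$

By (14), for large $D$ we have $c_3b/2\le\pi\le2c_3b\le1/2$ and $|y\pi'|\le Cb/D$. Thus

$$\mathcal I\le\frac{Cb}{m^{2\xi}}.$$

By (3), one of examples 2 and 3 satisfies (13). ∎

If $\eta=\gamma$, the two models can be replaced by the single kernel $\sum_j\mu_jP_j$. Values are unchanged, and the divergence bound is preserved by convexity. Further models can be added with prior weight zero and deterministic transitions.

*Proof of theorem 2.1(b).* Choose $y,y'\in Y$ with $|\ln y-\ln y'|=|1-\gamma|\varepsilon$, and take $P=P^y$ and $Q=P^{y'}$. Squared Hellinger distance is at most Kullback–Leibler divergence, so lemma 4.5 gives the claim. ∎

*Proof of theorem 2.2(a).* Take $\lfloor(S-1)/2\rfloor$ copies of the states $x_0,x_1$ from lemma 4.5, sharing one state $x_2$. Make any spare state absorbing.

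At each copy of $x_0$, provide $A-1$ *test actions*. Each behaves as in the lemma, with its own parameter in $Y$. Add one *safe action*, which stays at that state under every model and has $f=\bar y$, the geometric midpoint of $Y$. At all other states, let the actions be identical. The transformed value of a policy at a copy of $x_0$ is $\bar y$ if it chooses the safe action, and otherwise is the parameter of the chosen test action.

Let $\bar v$ correspond to $\bar y$ in the original scale. For $\varepsilon\le c$, there are $y_-,y_+\in Y$ corresponding to $e^{-3\varepsilon}\bar v$ and $e^{3\varepsilon}\bar v$. In the base problem, all test actions have parameter $y_-$. For each test pair $i$, alternative $i$ changes that pair's parameter to $y_+$.

Consider the state belonging to pair $i$. In the base problem its optimal value is $\bar v$, and every $\varepsilon$-optimal policy chooses the safe action there. In alternative $i$ its optimal value is $e^{3\varepsilon}\bar v$, and no $\varepsilon$-optimal policy does so. A procedure for either learning task therefore determines an event with probability at least $1-\delta$ in the base problem and at most $\delta$ in alternative $i$.

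We now use lemma 1 of Kaufmann, Cappé and Garivier (2016). It concerns adaptive sampling, with almost surely finite stopping, from two families of mutually absolutely continuous laws. It states that the divergences between corresponding laws, weighted by expected sample counts under the first family, sum to at least the Bernoulli divergence between the two probabilities of any event determined at stopping.

Only pair $i$ differs between our two problems. If $n_i$ is its number of queries, lemma 4.5(c) gives

$$
\mathbb E_{\rm base}[n_i]\cdot\frac{C\varepsilon^2}{\Lambda^2}\ \ge\ (1-2\delta)\ln\frac{1-\delta}{\delta}\ \ge\ \frac14\ln\frac1\delta.
$$

There are at least $SA/8$ test pairs. Summing over them proves the bound. ∎
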